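# Optimism Accelerates Frank-Wolfe on Every Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic Frank-Wolfe algorithm of Martínez-Rubio and Pokutta has the same $O(1/t)$ guarantee as the classical method, but shows a higher order of convergence in experiments. We prove that the unmodified algorithm is faster on every polytope. For every convex objective with Lipschitz Hessian, its primal-dual gap is $O(t^{-1-c})$, where $c>0$ depends only on the dimension. No growth condition is needed, and no step-size rule gives the classical method such a rate. For nondegenerate objectives, which include all convex quadratics, the primal gap is $O(1/t^2)$ and the primal-dual gap is $O(\log t/t^2)$, where the logarithm is necessary. Reweighting the vertices of the same run gives a feasible point with error $O(1/t^4)$. None of these results assumes strict complementarity. The main tool is a second-order counterpart of the perceptron cycling theorem.

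## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X} f(x),$$
where $f$ is smooth and convex and $\mathcal X$ is a polytope accessed through a linear minimization oracle (LMO). The Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956) solves it at rate $O(1/t)$. With short steps or line search, this is essentially the true rate when the solution lies inside a proper face (Canon & Cullum, 1968).

Martínez-Rubio & Pokutta (2025) proposed an optimistic variant. It calls the LMO on a weighted sum of all past gradients, in which the newest gradient is counted again as a prediction of the next one. It needs no problem constants, line search or active set. They proved a rate of $O(1/t)$. In most of their experiments, all on polytopes, the order of convergence was higher than that of FW and of heavy-ball FW. This left open whether optimism provably changes the order of convergence. We show that it does.

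### Contribution

**Acceleration without growth.** On every polytope, the primal-dual gap is $o(1/t)$ for every convex $C^2$ objective. If the Hessian is Lipschitz, the gap is $O(t^{-1-c})$, uniformly in the conditioning of $f$ and the location of its minimizers (Theorem 4.1).

**Orders two and four.** For nondegenerate objectives, the primal gap is $O(1/t^2)$. The primal-dual gap is $O(\log t/t^2)$, which is its exact order whenever no vertex is optimal (Theorem 4.2). A weighted average of the vertices, computed alongside the run, has error $O(1/t^4)$ (Theorem 4.3).

**Lower bounds for all step sizes.** On a fixed trapezoid, FW with arbitrary step sizes has worst-case error $\Omega(1/t)$ over convex quadratics, and error $\Omega(1/t^2)$ for a single Euclidean projection problem (Theorem 5.1).

These are results about orders of convergence. The exponent $c$ that we obtain is very small, and our constants can be very large. They must depend on the polytope, since $1/t$ cannot be improved while $t$ is small compared with the dimension (Jaggi, 2013).

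### Related Work

Open-loop FW has primal rate $O(1/t^2)$ on polytopes under strong convexity and conditions that identify the optimal face (Bach, 2021; Wirth et al., 2023, 2024). Bach (2021) also post-processes FW iterates, by Richardson extrapolation, and obtains order two. We know of no earlier order-four guarantee for an open-loop FW method on general polytopes. Pokutta (2026a) proves $o(1/t)$ without growth of $f$, under a curvature-type condition on the set that fails on flat faces. Pokutta (2026b) obtains order four on strongly convex sets with a different algorithm.

Away-step methods converge linearly on polytopes, using an active set and a line search or smoothness estimate (Lacoste-Julien & Jaggi, 2015). They can be combined with accelerated gradient methods (Diakonikolas et al., 2020; Garber, 2025). We do not improve on their oracle complexity.

The lower model that defines our gap is the heavy-ball one of Nesterov (2018) and Li et al. (2021). The identity in Lemma 2.1 is a form of the anytime online-to-batch conversion (Cutkosky, 2019), as used by Martínez-Rubio & Pokutta (2025). Lazarsfeld et al. (2025) show that unregularized optimism has bounded regret in two-strategy zero-sum games.

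Two older lines of work guide the proof. First, open-loop FW is related to herding (Bach et al., 2012), whose state is bounded by the perceptron cycling theorem (Block & Levin, 1970). From that literature we take the idea of an induction on dimension, and the mistake-counting argument of Novikoff (1962). Second, on short time windows optimistic FW behaves like a vector version of the double-loop sigma-delta modulator (Candy, 1985). Scalar stability results for such modulators are well known (Yılmaz, 2002), as is the use of summation by parts to turn bounded states into accurate averages (Daubechies & DeVore, 2003). Here we need arbitrary polytopes, singular Hessians and solutions on the boundary.

## 2 Preliminaries and Groundwork

Let $\mathcal X$ have dimension $d$ and vertex set $V$, with $|V|=n$. The LMO returns an element of $V$, with ties broken arbitrarily. Throughout, $f$ is convex on $\mathcal X$ and $C^2$ in a neighborhood of it. We fix a minimizer $x^*$ and write $f^*=f(x^*)$, $g^*=\nabla f(x^*)$ and
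$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Norms are Euclidean, and $\|x\|_Q^2=\langle Qx,x\rangle$. The value of $C$ may change from line to line.

> **Algorithm 1: Optimistic Frank-Wolfe.** Let $a_t=2t$, $A_t=t(t+1)$ and $\gamma_t=a_t/A_t$. Start from $x_0\in\mathcal X$, $g_0=\nabla f(x_0)$ and $z_0=0$. For $t=1,2,\dots$:
> 1. $v_t\in\arg\min_{v\in V}\langle z_{t-1}+a_tg_{t-1},v\rangle$
> 2. $x_t=(1-\gamma_t)x_{t-1}+\gamma_tv_t$
> 3. $g_t=\nabla f(x_t)$ and $z_t=z_{t-1}+a_tg_t$

This is the FTRL variant of Algorithm 2 in Martínez-Rubio & Pokutta (2025), with the indicator of $\mathcal X$ as regularizer and without the optional descent step. We study the primal-dual gap reported in their experiments,
$$G_t=f(x_t)-\frac1{A_t}\min_{v\in\mathcal X}\sum_{i=1}^ta_i\big(f(x_i)+\langle g_i,v-x_i\rangle\big).$$
It splits into three nonnegative terms:
$$A_tG_t=A_t(f(x_t)-f^*)+\sum_{i=1}^ta_iD_f(x^*,x_i)+\max_{v\in\mathcal X}\langle z_t,x^*-v\rangle. \tag{1}$$
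Let $\Gamma_t$ be the value obtained from $A_tG_t$ by setting $v=v_t$ instead of optimizing over $v$.

The algorithm is invariant under affine changes of coordinates and positive scaling of $f$. In Sections 2 and 3 and in the proofs of the upper bounds, we therefore assume that $\mathcal X\subset\mathbb R^d$ has diameter $1$ and that $0\preceq\nabla^2f\preceq I$ on $\mathcal X$.

**Lemma 2.1.** *For all $t\ge1$ and $v\in\mathcal X$,*
$$\langle z_t,v_t-v\rangle\le4. \tag{2}$$
*Moreover, $\Gamma_1=0$, and for $t\ge2$,*
$$\Gamma_t-\Gamma_{t-1}=\langle z_{t-1},v_{t-1}-v_t\rangle-A_{t-1}D_f(x_{t-1},x_t)\le4. \tag{3}$$
*Consequently $\Gamma_t\le A_tG_t\le\Gamma_t+4\le4t$.*

*Proof.* The vector $z_t$ differs from the direction in Line 1 by $a_t(g_t-g_{t-1})$, which has norm at most $a_t\gamma_t\le4$. This gives (2). Since $x_1=v_1$, we have $\Gamma_1=0$. By definition,
$$\Gamma_t-\Gamma_{t-1}=A_{t-1}(f(x_t)-f(x_{t-1}))+a_t\langle g_t,x_t-v_t\rangle+\langle z_{t-1},v_{t-1}-v_t\rangle .$$
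Substituting $a_t(x_t-v_t)=A_{t-1}(x_{t-1}-x_t)$ gives (3). ∎

This recovers the rate $4/(t+1)$. To improve it, we must show that the two terms in (3) cancel over many iterations.

**Remark 2.2 (Other hints and inexact oracles).** We use Line 1 only through (2). Our upper bounds therefore hold, with other constants, for every rule that selects vertices with $\max_{v\in\mathcal X}\langle z_t,v_t-v\rangle=O(1)$.

## 3 A Cycling Theorem for Optimistic Dynamics

On a short window of iterations, the weights and the Hessian hardly change. Freezing them leads to the following model.

Let $0\preceq Q\preceq I$ and $\bar x\in\mathbb R^d$. An *orbit* of length $\tau$ with data $(Q,\bar x)$ is a sequence $(v_j,\zeta_j,w_j)_{j=0}^\tau$ in $V\times\mathbb R^d\times\mathbb R^d$ such that
$$w_j=w_{j-1}+Q(v_j-\bar x),\qquad \zeta_j=\zeta_{j-1}+w_j\qquad(1\le j\le\tau),$$
$$\|v_j-\bar x\|_Q\le1,\qquad \langle\zeta_j,v_j-v_i\rangle\le2\qquad(0\le i,j\le\tau).$$
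Its *gain* is the frozen version of the sum of the increments (3):
$$\sum_{j=1}^\tau\Big(\langle\zeta_{j-1},v_{j-1}-v_j\rangle-\tfrac12\|v_j-\bar x\|_Q^2\Big).$$
Each step gains at most $2$, and the restriction of an orbit to an interval of indices is an orbit.

Our main tool says that the gain is sublinear, uniformly in $Q$, in $\bar x$ and in the initial state. Put
$$\kappa_k=\frac1{4^k(k+1)!}.$$

**Theorem 3.1.** *There is a constant $C$, depending only on $V$, with the following property. Consider an orbit of length $\tau\ge1$ with vertex set $S=\{v_0,\dots,v_\tau\}$. Let $k=\dim\operatorname{aff}S$ and $r=\min_{x\in\operatorname{aff}S}\|x-\bar x\|_Q$. Then its gain is at most*
$$C\tau^{1-\kappa_k}-\tfrac12r^2\tau .$$

The proof, in Appendix A, rests on a dichotomy. If the orbit moves slowly enough among vertices that span $\operatorname{aff}S$, its state is small, and little is gained between two such moments. At all other times it uses a lower-dimensional set of vertices, and induction applies.

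The next lemma connects the model to the algorithm. Let $\omega$ be the modulus of continuity of $\nabla^2f$ on $\mathcal X$.

**Lemma 3.2.** *There is an absolute constant $C_1$ such that the following holds. Let $1\le\tau\le s$ and $\eta=s^{-1/4}+\tau/s+\omega(2\tau/s)$, and suppose that $C_1\tau^3\eta\le1$. Then there is an orbit $(v_{s+j},\zeta_j,w_j)_{j=0}^\tau$ with data $(\nabla^2f(x_s),x_s)$ such that*
$$\Big\|4\zeta_j-\frac{A_s}{A_{s+j}}z_{s+j}\Big\|\le1\quad\text{for all }j,\qquad \Gamma_{s+\tau}-\Gamma_s\le4\cdot\mathrm{gain}+1 .$$

**Remark 3.3 (The role of optimism).** In the corresponding heavy-ball model, $v_j$ minimizes $\langle\zeta_{j-1},\cdot\rangle$, and the gain can be linear. Take $V=\{\pm1\}$, $Q=1$ and $\bar x=0$. Start at $(\zeta,w)=(0,k)$ for an integer $k\ge0$, and break the tie with $v=1$. After $2k+3$ steps the state is $(0,-k-1)$ and the gain is $k+\frac12$. By symmetry this repeats forever. The example concerns only the frozen model, and we do not claim a lower bound for heavy-ball FW itself.

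## 4 Convergence Rates of Optimistic Frank-Wolfe

The proofs for this section are in Appendix B.

### 4.1 Acceleration without growth conditions

**Theorem 4.1.** *On every polytope $\mathcal X$ and for every convex $C^2$ function $f$, Algorithm 1 satisfies $G_t=o(1/t)$. If $\|\nabla^2f\|\le L$ and $\nabla^2f$ is $M$-Lipschitz on $\mathcal X$, then for all $t\ge1$,*
$$f(x_t)-f^*\le G_t\le C_{\mathcal X}\,(L+M)\,t^{-1-\kappa_d/12},$$
*where $C_{\mathcal X}$ depends only on $\mathcal X$.*

### 4.2 The exact order of the primal-dual gap

We call $f$ *nondegenerate* if
$$f(x)=h(Bx)+\langle b,x\rangle,$$
where $B$ is any matrix, $h$ is convex and $C^2$ on an open convex set containing $B\mathcal X$, and $\nabla^2h(Bx^*)\succ0$. This covers strongly convex $C^2$ functions, all convex quadratics, logistic regression, and log-optimal portfolios with positive returns. The minimizer need not be unique or satisfy strict complementarity. In the next two theorems, the constants may depend on the instance and the run.

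**Theorem 4.2.** *If $f$ is nondegenerate, then Algorithm 1 satisfies*
$$f(x_t)-f^*=O(1/t^2),\qquad G_t=O(\log t/t^2).$$
*If in addition no vertex is optimal, then $G_t=\Theta(\log t/t^2)$.*

A regret bound cannot give this rate. Summing (3) shows that the regret of the vertices is
$$\max_{v\in\mathcal X}\sum_{i=1}^ta_i\langle g_i,v_i-v\rangle=A_tG_t+\sum_{i=2}^tA_{i-1}D_f(x_{i-1},x_i).$$
If $f$ is strongly convex and $x^*$ is not a vertex, the last summands are eventually bounded away from zero. The regret divided by $A_t$ is then $\Omega(1/t)$.

### 4.3 Order four by reweighting the vertices

For each $T=4,8,16,\dots$, place consecutive windows of lengths $T/2,T/4,\dots,2$ in $(T,2T]$. For a window $(s,s+\ell]$, form the feasible point
$$\hat x=\frac{\sum_i\theta_ia_iv_i}{\sum_i\theta_ia_i},\qquad\theta_i=\min\{i-s,\ s+\ell-i\},\qquad s<i\le s+\ell .$$
Let $\hat x_t$ have the least function value among $x_0$ and the averages of the windows completed by time $t$. This requires two extra vectors and $O(\log^2t)$ function values in total. It does not affect the iterates.

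**Theorem 4.3.** *If $f$ is nondegenerate and $\nabla^2h$ is Lipschitz near $Bx^*$, then*
$$f(\hat x_t)-f^*=O(1/t^4),\qquad\max_{v\in\mathcal X}\langle\nabla f(\hat x_t),\hat x_t-v\rangle=O(1/t^2).$$

The second bound provides a computable stopping criterion without the logarithm.

## 5 Lower Bounds for Arbitrary Step Sizes

Classical FW replaces the direction in Line 1 by $g_{t-1}$. The next theorem allows any step sizes in $[0,1]$, even ones chosen with full knowledge of the problem. In particular, it covers open-loop rules, line search, short steps and primal-dual short steps.

**Theorem 5.1.** *Let $\mathcal X=\operatorname{conv}\{(\pm1,0),(\pm2,1)\}$, with coordinates $(u,y)$. Run FW from $(2,1)$ with arbitrary step sizes.*

1. *If $T\ge1$ and $f(u,y)=u^2/2+y/(4T)$, then $f(x_t)-f^*\ge1/(576T)$ for all $t\le T$.*
2. *If $f(u,y)=u^2/2+y^p/p$ for an even $p\ge2$, then $f(x_t)-f^*\ge c_p\,t^{-p/(p-1)}$ for all $t\ge1$, where $c_p>0$.*

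Thus no step-size rule gives FW the uniform rate of Theorem 4.1. For large $p$, we obtain a single polynomial on which Algorithm 1 beats every step-size rule by a power of $t$. For $p=2$, no rule makes the FW iterates converge with order above two, whereas Theorem 4.3 gives order four.

Martínez-Rubio & Pokutta (2025) also observed that evaluating the heavy-ball lower model along the classical trajectory does not reproduce the speedup. This already happens in dimension one.

**Proposition 5.2.** *Let $\mathcal X=[0,1]$ and $f(x)=\frac12(x-\frac14)^2$. Along FW with $\gamma_t=2/(t+1)$, we have $\liminf_t tG_t\ge1/16$.*

Both results are proved in Appendix C. We do not know whether the exponent in Theorem 4.1 can be made independent of the dimension.

## A Proofs for the Cycling Theorem

**Lemma A.1 (Splitting).** *Let $m\ge1$. The indices of an orbit of length at most $m$ can be partitioned into at most $n$ intervals, called pieces, with the following property. For every index $j$ of a piece and all vertices $v,v'$ used in that piece,*
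$$|\langle w_j,v-v'\rangle|\le6nm,\qquad|\langle\zeta_j,v-v'\rangle|\le8nm^2 .$$

*Proof.* Since $\|Q(v_j-\bar x)\|\le1$, we have $\|w_j-w_0\|\le m$. Adding $\langle\zeta_j,v_j-v_{j-1}\rangle\le2$ and $\langle\zeta_{j-1},v_{j-1}-v_j\rangle\le2$ gives $\langle w_j,v_j-v_{j-1}\rangle\le4$. Hence
$$\langle w_0,v_j\rangle\le\langle w_0,v_{j-1}\rangle+m+4 .$$
Sort $V$ by the value of $\langle w_0,\cdot\rangle$, and cut it into classes wherever consecutive values differ by more than $m+4$. The orbit never moves to a higher class, so the indices spent in each class form an interval. These intervals are the pieces.

Within a class, $|\langle w_j,v-v'\rangle|\le n(m+4)+m\le6nm$ for every $j$. If $v=v_i$, it follows that
$$\langle\zeta_j,v-v'\rangle\le\langle\zeta_i,v_i-v'\rangle+6nm^2\le8nm^2.$$
Exchanging $v$ and $v'$ finishes the proof. ∎

**Lemma A.2 (One coordinate).** *Let $\lambda\ge0$, and let real sequences satisfy $w_j=w_{j-1}+\lambda e_j$, $\zeta_j=\zeta_{j-1}+w_j$ and $|e_j-\beta|\le1$. Put $\rho=\lambda(|\beta|+1)$. Suppose that $0<i'-i\le\ell$, and that $|w_j|\le Y$ and $|\zeta_j|\le Z$ for $j\in\{i,i'\}$. Then*
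$$\sigma:=\sum_{j=i+1}^{i'}\Big(\zeta_{j-1}(e_{j-1}-e_j)-\frac\lambda2e_j^2\Big)\le6Z+\min\Big\{\rho\ell^2,\frac{6Y^2}\rho\Big\},$$
*where the minimum is $0$ if $\rho=0$.*

*Proof.* All sums run over $i<j\le i'$. Summation by parts with the sequence $e_j-\beta$ gives
$$\sigma\le2Z+\sum_j|w_j|. \tag{4}$$
We have $|\sum_jw_j|\le2Z$, and each $w_j$ is within $\rho\ell$ of the mean of these numbers. Thus $\sigma\le4Z+\rho\ell^2$.

Now let $\rho>0$. If $|\beta|\ge2$, the increments $\lambda e_j$ have a common sign and absolute value at least $\rho/3$. Then $|w_j|\le Y$ throughout and $i'-i\le6Y/\rho$, so (4) gives $\sigma\le2Z+6Y^2/\rho$.

If $|\beta|<2$, then $\lambda\ge\rho/3$ and $|e_j|\le3$. The sum telescopes:
$$\sigma=\Big[\frac{w_j^2}{2\lambda}-\zeta_je_j\Big]_{j=i}^{j=i'}\le\frac{3Y^2}{2\rho}+6Z.\qquad∎$$

### Proof of Theorem 3.1

All constants in this proof depend only on $V$.

**Reduction to $r=0$.** Let $W=\operatorname{span}(S-S)$, let $\Pi$ be the orthogonal projection onto $W$, and let $x'\in\operatorname{aff}S$ attain $r$. Optimality gives $\Pi Q(x'-\bar x)=0$, and so
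$$\|v-\bar x\|_Q^2=\|v-x'\|_Q^2+r^2\qquad(v\in S).$$
Therefore $(v_j,\Pi\zeta_j,\Pi w_j)$ is an orbit with data $(\Pi Q\Pi,x')$, and its gain is larger by exactly $r^2\tau/2$. We may thus assume that $\bar x\in\operatorname{aff}S$, that $\zeta_j,w_j\in W$, and that $Q=\Pi Q\Pi$.

We use induction on $k$. For $k=0$ the gain is zero. Let $k\ge1$ and put $m=\lfloor\tau^{1/(4k+4)}\rfloor$. We may assume $m\ge2$, since otherwise $\tau$ is bounded.

**Pinned indices.** Apply Lemma A.1 to any sub-orbit of length at most $m$. If the vertices of a piece affinely span $\operatorname{aff}S$, their differences span $W$. Since $V$ has finitely many subsets, there is a constant $C_0$ such that every index $j$ of such a piece satisfies
$$\|w_j\|\le C_0m,\qquad\|\zeta_j\|\le C_0m^2 .$$
Call any index with these two properties *pinned*.

**Gain between pinned indices.** In an orthonormal eigenbasis of $Q$ on $W$, the gain is a sum of $k$ expressions of the form in Lemma A.2. Here $\lambda$ is the eigenvalue, $e_j$ is the corresponding coordinate of $v_j-\bar x$, and $\beta=e_0$. Let $\rho_1,\dots,\rho_k$ be the resulting values of $\rho$.

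Consider the $k+1$ lengths $\ell=m^4,m^8,\dots,m^{4k+4}$, all at most $\tau$. For each $i$, at most one of them satisfies $1/m<\rho_i\ell<m^3$. We can therefore fix a length $\ell$ such that, for every $i$, either $\rho_i\ell\le1/m$ or $\rho_i\ell\ge m^3$. By Lemma A.2, the gain between two pinned indices at distance at most $\ell$ is at most
$$C(m^2+\ell/m)\le C\ell/m. \tag{5}$$

**Gain without pinned indices.** Take a sub-orbit of length at most $\ell$ that has no pinned index. Cut it into at most $\ell/m$ sub-orbits of length at most $m$, and split each of these by Lemma A.1. No piece spans $\operatorname{aff}S$. By induction, each piece gains at most $Cm^{1-\kappa_{k-1}}$, and each step between pieces gains at most $2$. The total is at most
$$C\ell\,m^{-\kappa_{k-1}}. \tag{6}$$

**Conclusion.** If a sub-orbit of length at most $\ell$ has pinned indices, cut it at the first and the last of them. This leaves one part covered by (5), at most two parts covered by (6), and at most two further steps. So every sub-orbit of length at most $\ell$ gains at most $C\ell m^{-\kappa_{k-1}}$. The whole orbit consists of at most $2\tau/\ell$ such sub-orbits, and its gain is at most
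$$C\tau m^{-\kappa_{k-1}}\le C\tau^{1-\kappa_{k-1}/(4k+4)}=C\tau^{1-\kappa_k}.\qquad∎$$

### Proof of Lemma 3.2

All implicit constants in this proof are absolute.

**The gradients converge.** The function $\chi(\theta)=D_f(x^*+\theta(x_t-x^*),x^*)$ is nonnegative on $[0,1]$. It satisfies $\chi''\le1$ and $\chi(1)\le f(x_t)-f^*\le4/t$. Taking $\theta=t^{-1/2}$ in
$$0\le\chi(1-\theta)\le\chi(1)-\theta\chi'(1)+\theta^2/2$$
gives $\chi'(1)\le5t^{-1/2}$. Also $g_t-g^*=\bar H(x_t-x^*)$ for an averaged Hessian $0\preceq\bar H\preceq I$, so $\|g_t-g^*\|^2\le\chi'(1)$. With $p_t=z_t/A_t$, averaging yields
$$\|g_t-g^*\|+\|p_t-g^*\|=O(t^{-1/4}). \tag{7}$$

**Construction of the orbit.** Put $Q=\nabla^2f(x_s)$ and $u_j=A_sp_{s+j}/4$. Start the orbit recursion from $\zeta_0=u_0$ and $w_0=\frac s2(g_s-p_s)$. For $t=s+j$ with $1\le j\le\tau$,
$$\begin{aligned}u_j-u_{j-1}&=\tfrac14A_s\gamma_t(g_t-p_{t-1})\\&\overset{①}{=}w_0+\tfrac s2(g_t-g_s)+O(\tau s^{-1/4})\\&\overset{②}{=}w_0+\tfrac s2Q(x_t-x_s)+O(\tau\eta)\\&\overset{③}{=}w_j+O(\tau\eta).\end{aligned}$$
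In ① we used $A_s\gamma_t/4=s/2+O(\tau)$, together with (7) and its consequence $\|p_{t-1}-p_s\|=O(\tau s^{-5/4})$. Step ② uses $\|x_t-x_s\|\le2\tau/s$. Step ③ follows from
$$x_t-x_s=\sum_{i=s+1}^t\frac{a_i}{A_t}(v_i-x_s),\qquad\frac{s\,a_i}{2A_t}=1+O(\tau/s).$$
Thus $\|\zeta_j-u_j\|=O(\tau^2\eta)$, which is at most $1/4$ if $C_1$ is large. By (2), $\langle u_j,v_{s+j}-v\rangle\le1$ for all $v\in V$. So the sequence is an orbit, and the first claim holds.

**Comparison of the increments.** Let $q=\langle z_{t-1},v_{t-1}-v_t\rangle$. Since $q\le4$,
$$\begin{aligned}q&=4\langle u_{j-1},v_{t-1}-v_t\rangle+\Big(1-\frac{A_s}{A_{t-1}}\Big)q\\&\le4\langle\zeta_{j-1},v_{t-1}-v_t\rangle+O(\tau^2\eta).\end{aligned}$$
Taylor's formula and $A_{t-1}\gamma_t^2=4+O(1/s)$ give
$$A_{t-1}D_f(x_{t-1},x_t)=2\|v_t-x_s\|_Q^2+O(\eta).$$
Summing (3), we obtain $\Gamma_{s+\tau}-\Gamma_s\le4\cdot\mathrm{gain}+O(\tau^3\eta)$. This proves the second claim for large $C_1$. ∎

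## B Proofs for the Convergence Rates

### B.1 Proof of Theorem 4.1

Whenever Lemma 3.2 applies, Theorem 3.1 gives
$$\Gamma_{s+\tau}-\Gamma_s\le C\tau^{1-\kappa_d},$$
with $C$ depending only on $V$. For fixed $\tau$, the lemma applies for all large $s$. Hence $\limsup_t\Gamma_t/t\le C\tau^{-\kappa_d}$. Letting $\tau\to\infty$ proves $G_t=o(1/t)$.

For the second claim, scale $f$ so that $L+M\le1$. Let $\tau=\lfloor cT^{1/12}\rfloor$ for a small absolute constant $c$, and let $T$ be large enough that $\tau\ge1$. For $s\ge T$ we have $\eta\le4T^{-1/4}$, so Lemma 3.2 applies. For $t\in[T,2T]$, it follows that
$$\Gamma_t-\Gamma_T\le CT\tau^{-\kappa_d}+4\tau\le CT^{1-\kappa_d/12}.$$
We sum this over dyadic $T$, using (3) for the bounded number of initial iterations. This gives $\Gamma_t\le Ct^{1-\kappa_d/12}$, and Lemma 2.1 concludes the proof. ∎

### B.2 Proof of Theorem 4.2

**Setup.** Let $\varphi(y)=D_h(Bx^*+y,Bx^*)$, so that
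$$f(x)=f^*+\langle g^*,x-x^*\rangle+\varphi(B(x-x^*)).$$
The last two terms are nonnegative on $\mathcal X$. Since $\varphi$ is convex and $H:=\nabla^2\varphi(0)\succ0$, we have $\varphi(y)\ge c\|y\|^2$ on $B(\mathcal X-x^*)$ for some $c>0$. Define
$$y_t=B(x_t-x^*),\qquad\bar v=B(v-x^*),\qquad\xi_t=\sum_{i=1}^ta_i\nabla\varphi(y_i).$$
Then $A_ty_t=\sum_{i\le t}a_i\bar v_i$ and $z_t=A_tg^*+B^\top\xi_t$.

By Lemma 2.1, $y_t\to0$. So $y_t$ eventually stays in a ball around $0$ on which $\mu I\preceq\nabla^2\varphi\preceq\Lambda I$, with $\mu>0$. By (2), (7) and the finiteness of $V$, the vertices $v_t$ eventually belong to
$$V^*=\{v\in V:\langle g^*,v-x^*\rangle=0\}.$$
From now on we consider only times after both events. For $v\in V^*$ we have $\langle z_t,v-x^*\rangle=\langle\xi_t,\bar v\rangle$.

The polytope $\operatorname{conv}\{\bar v:v\in V^*\}$ contains $0$. Let $F$ be its face that has $0$ in its relative interior, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}F$. Call $v\in V^*$ *good* if $\bar v\in F$, and *bad* otherwise.

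Define
$$K_t=\langle z_t,x^*-v_t\rangle+4,\qquad E_t=A_t\varphi(y_t)+K_t .$$
By (2), $K_t\ge\max_{y\in F}\langle\xi_t,-y\rangle\ge0$. As $F$ contains a ball of $\operatorname{span}F$ around $0$, this gives
$$\|\Pi\xi_t\|\le CK_t. \tag{8}$$
Taking $v=v_t$ in (1) gives
$$\Gamma_t+4=E_t+\sum_{i\le t}a_iD_f(x^*,x_i)+\sum_{i\le t}a_i\langle g^*,v_i-x^*\rangle. \tag{9}$$
Both sums have nonnegative terms, and the second sum is eventually constant. In particular,
$$E_t\le4t,\qquad E_k-E_i\le\Gamma_k-\Gamma_i\le4(k-i)\quad(i\le k). \tag{10}$$
Our goal is to show that $E_t$ is bounded.

**Step 1: a dichotomy on short blocks.** We find constants $m$ and $\bar K$ with the following property. Call $t$ *calm* if $K_{t-1},K_t\le\bar K$. Then for all large $s$, either $(s,s+m]$ contains a calm time, or $E_{s+m}\le E_s-1$.

For $S\subseteq V^*$, write $\bar S=\{\bar v:v\in S\}$. Choose $r_0>0$ such that $\operatorname{dist}(0,\operatorname{aff}\bar S)\ge2r_0$ whenever this distance is nonzero. For fixed $m$ and large $s$, we have $\|y_s\|\le r_0$, and Lemma 3.2 provides an orbit of length $m$. Split this orbit by Lemma A.1.

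Suppose first that some piece has at least two indices and a vertex set $S$ with $0\in\operatorname{aff}\bar S$. Write $0=\sum_{v\in S}\alpha_v\bar v$ with $\sum_v\alpha_v=1$, where the coefficients depend only on $S$. At every time $t$ of this piece,
$$K_t-4=\sum_{v\in S}\alpha_v\langle z_t,v-v_t\rangle\le Cm^2,$$
by Lemma A.1, Lemma 3.2 and $A_t\le4A_s$. With $\bar K=Cm^2+4$, there is therefore a calm time in $(s,s+m]$.

Otherwise, every piece of positive length has $\operatorname{dist}(y_s,\operatorname{aff}\bar S)\ge r_0$. Since $Q=B^\top\nabla^2\varphi(y_s)B$, such a piece has $r^2\ge\mu r_0^2$ in Theorem 3.1. Fewer than $n$ steps lie between pieces, so the gain of the orbit is at most
$$2n+Cnm^{1-\kappa_d}-\tfrac12\mu r_0^2(m-n).$$
Fix $m$ so large that this is at most $-1/2$. Lemma 3.2 and (10) then give $E_{s+m}\le E_s-1$.

**Step 2: contraction while the vertices are good.** Put $\varepsilon=\min\{\mu/(2\Lambda),1/(8m)\}$. Let $T$ be large and $T\le i\le k\le2T$, and suppose that $v_{i+1},\dots,v_k$ are good. We claim that
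$$E_k\le e^{-\varepsilon(k-i)/T}E_i+C. \tag{11}$$

Suppose first that $k$ is calm. With $\alpha=A_i/A_k$, we have $y_k=\alpha y_i+\delta$ for some $\delta\in\operatorname{span}F$. By (8) at times $k-1$ and $k$, we have $\|\Pi\nabla\varphi(y_k)\|\le C/k$. Therefore
$$\begin{aligned}\varphi(y_k)&\overset{①}{\le}\varphi(\alpha y_i)+\langle\nabla\varphi(y_k),\delta\rangle-\tfrac\mu2\|\delta\|^2\\&\overset{②}{\le}\alpha\varphi(y_i)-\tfrac\mu2\alpha(1-\alpha)\|y_i\|^2+C/k^2\\&\overset{③}{\le}\alpha\Big(1-\frac\mu\Lambda(1-\alpha)\Big)\varphi(y_i)+C/k^2 .\end{aligned}$$
Here ① is strong convexity. In ② we used strong convexity between $0$ and $y_i$, and maximized over $\delta\in\operatorname{span}F$. Step ③ uses $\varphi(y_i)\le\Lambda\|y_i\|^2/2$. Now multiply by $A_k$, and use $1-\alpha\ge(k-i)/(2T)$ and $K_k\le\bar K$. This gives (11).

Suppose next that $(i,k]$ contains no calm time. Step 1 and (10) give
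$$E_k\le E_i-(k-i)/m+4m+1.$$
Since $E_i\le8T$, we have $(k-i)/m\ge\varepsilon(k-i)E_i/T$, and (11) follows again.

In the general case, split $(i,k]$ at its last calm time and combine the two cases.

**Step 3: counting bad vertices.** Let $N_T$ be the number of times in $(T,2T]$ at which the vertex is bad. By (10), inequality (11) also holds for any single step, good or bad. Splitting at the bad steps gives
$$E_k\le e^{-\varepsilon(k-T)/T}E_T+C(1+N_T)\qquad(T\le k\le2T). \tag{12}$$

Since $F$ is a face containing $0$, there is a vector $\nu$ with $\langle\nu,\bar v\rangle=0$ for good $v$ and $\langle\nu,\bar v\rangle\ge1$ for bad $v$. Only finitely many $v_i$ lie outside $V^*$, so
$$2TN_T-C\le\sum_{i\le2T}a_i\langle\nu,\bar v_i\rangle=A_{2T}\langle\nu,y_{2T}\rangle\le CT\sqrt{E_{2T}} .$$
Thus
$$N_T\le C\big(1+\sqrt{E_{2T}}\big). \tag{13}$$

Combining (12) and (13) gives $E_{2T}\le e^{-\varepsilon}E_T+C(1+\sqrt{E_{2T}})$. If $E_{2T}>E_T$, this inequality bounds $E_{2T}$ by a constant. Hence $E_{2T}\le\max\{E_T,C\}$, and $E_T$ is bounded along powers of two. Using (13), then (12), and then (13) again, we conclude that
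$$E_t=O(1),\qquad N_T=O(1). \tag{14}$$

**Step 4: the rates.** By (14), $\varphi(y_t)=O(1/t^2)$ and $\|y_t\|=O(1/t)$. Since $A_t\langle g^*,x_t-x^*\rangle$ is eventually constant, $f(x_t)-f^*=O(1/t^2)$.

For large $i$, the quantity $D_f(x^*,x_i)=D_\varphi(0,y_i)$ lies between $\frac\mu2\|y_i\|^2$ and $\frac\Lambda2\|y_i\|^2$. Lemma 2.1, (9) and (14) give
$$A_tG_t=\sum_{i\le t}a_iD_f(x^*,x_i)+O(1)=O(\log t).$$

If no vertex is optimal, then $\bar v\ne0$ for every $v\in V^*$. The relation $y_i-(1-\gamma_i)y_{i-1}=\gamma_i\bar v_i$ then gives $\|y_i\|+\|y_{i-1}\|=\Omega(1/i)$. So the sum is also $\Omega(\log t)$. ∎

### B.3 Proof of Theorem 4.3

We keep the notation of B.2 and put $Y_i=A_iy_i$. Since the Hessian is Lipschitz and $\|y_i\|=O(1/i)$,
$$HY_i=A_i\nabla\varphi(y_i)+O(1)=\frac{i+1}2(\xi_i-\xi_{i-1})+O(1).$$
The vectors $\Pi\xi_i$ are bounded, by (8) and (14). Summation by parts therefore shows that, for every interval $J\subseteq[T,2T]$,
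$$\Pi H\sum_{i\in J}Y_i=O(T). \tag{15}$$

Let $N$ be an integer bound on $N_T$. For large $T$, one of the first $N+1$ windows in $(T,2T]$ contains only good vertices. Call it $(s,s+\ell]$, and note that $\ell\ge2^{-N-1}T$. Since $a_i\bar v_i=Y_i-Y_{i-1}$,
$$\sum_i\theta_ia_i\bar v_i=\sum_{i=s+\ell/2}^{s+\ell-1}Y_i-\sum_{i=s}^{s+\ell/2-1}Y_i,\qquad\sum_i\theta_ia_i\ge\frac{T\ell^2}2 .$$
Let $\hat x$ be the average of this window and put $\hat y=B(\hat x-x^*)$. By (15), $\Pi H\hat y=O(1/T^2)$. Since $\hat y\in F$,
$$\mu\|\hat y\|^2\le\langle H\hat y,\hat y\rangle=\langle\Pi H\hat y,\hat y\rangle,$$
and so $\|\hat y\|=O(1/T^2)$. Also $\hat x\in\operatorname{conv}V^*$, which gives
$$f(\hat x)-f^*=\varphi(\hat y)=O(1/T^4).$$
Choosing $T$ with $2T\le t<4T$ proves the first claim.

The first claim implies $\langle g^*,\hat x_t-x^*\rangle=O(t^{-4})$ and $\|B(\hat x_t-x^*)\|=O(t^{-2})$. Hence
$$\max_{v\in\mathcal X}\langle\nabla f(\hat x_t),\hat x_t-v\rangle\le\langle g^*,\hat x_t-x^*\rangle+\|\nabla f(\hat x_t)-g^*\|=O(t^{-2}).\qquad∎$$

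## C Proofs for the Lower Bounds

### Proof of Theorem 5.1

Both objectives have the form $u^2/2+\Psi(y)$, where $\Psi$ is convex, $\Psi(0)=0$ and $0\le\Psi'\le1$ on $[0,1]$. So $f^*=0$. Take $0<\delta\le1/12$ and $0<\varepsilon\le1/4$ with $\Psi'(4\delta)\le\varepsilon$, and define
$$\Phi(u,y)=y+\tfrac13(|u|-\varepsilon)_+ .$$
We claim that a FW step of any size $\gamma\in[0,1]$, from $x=(u,y)$ to $x^+=(u^+,y^+)$, satisfies
$$\Phi(x^+)\ge(1-2\varepsilon)\min\{\Phi(x),\delta\}. \tag{16}$$

*Steps towards a top vertex $(2\sigma,1)$, where $\sigma=\pm1$.* Optimality of the vertex gives $\sigma u\le0$. If $|u|\le\varepsilon$, then $\Phi(x^+)\ge y^+\ge y=\Phi(x)$. Otherwise, consider the affine function $y+(-\sigma u-\varepsilon)/3$. It is a minorant of $\Phi$ and agrees with $\Phi$ at $x$. At the vertex it equals $(1-\varepsilon)/3\ge\delta$. This proves (16).

*Steps towards a bottom vertex $(\pm1,0)$.* Comparison with the top vertices gives $|u|\le\Psi'(y)\le1$. There are two cases.

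- Suppose $y\le4\delta$. Then $|u|\le\varepsilon$, so $\Phi(x)=y\le1/3$ and $|u^+|\ge\gamma-\varepsilon$. Therefore
$$\Phi(x^+)\ge(1-\gamma)y+\tfrac13(\gamma-2\varepsilon)_+\ge(1-2\varepsilon)y.$$
- Suppose $y>4\delta$. If $\gamma\le3/4$, then $y^+>\delta$. If $\gamma>3/4$, then $|u^+|>1/2$, and so $\Phi(x^+)\ge1/12\ge\delta$.

This proves (16). Since $\Phi(x_0)\ge\delta$, we obtain $\Phi(x_t)\ge(1-2\varepsilon)^t\delta\ge\delta/2$ for $t\le1/(4\varepsilon)$. At such an iterate, $y\ge\delta/4$ or $|u|\ge3\delta/4$. Hence
$$f(x_t)\ge\min\{\Psi(\delta/4),\ \delta^2/4\}.$$
For part 1, take $\varepsilon=1/(4T)$ and $\delta=1/12$. For part 2, take $\varepsilon=1/(4t)$ and $\delta=\varepsilon^{1/(p-1)}/12$. ∎

### Proof of Proposition 5.2

The numbers $e_t=(x_t-\frac14)/\gamma_t$ satisfy
$$e_t=\Big(1-\frac1t\Big)e_{t-1}+v_t-\frac14 .$$
Here $v_t=1$ requires $e_{t-1}\le0$, and $v_t=0$ requires $e_{t-1}\ge0$. By induction, $e_t\in[-\frac14,\frac34]$ for $t\ge1$. Summing the recursion shows that $v_i=1$ for $t/4+O(\log t)$ of the indices $i\le t$.

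At each of these indices, $e_i\ge1/2$. Every negative $e_i$ is at least $-1/4$ and is followed by such an index. Hence $\sum_{i\le t}e_i\ge t/16-O(\log t)$. Since $a_i\gamma_i=4+O(1/i)$,
$$z_t=\sum_{i\le t}a_i\gamma_ie_i\ge t/4-O(\log t).$$
Identity (1) holds for any sequence of iterates. Taking $v=0$ in it gives $A_tG_t\ge z_t/4\ge t/16-O(\log t)$. ∎
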